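# Incrementality Prediction Without Overlap: What Two-Tower Networks Learn from Narrowly Targeted Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms test each offer on its own pool of eligible customers, so an archive of experiments can cover all kinds of offers and all kinds of customers while missing almost all of their combinations. We determine when such an archive supports targeting outside the pools. We assume independent experiments and treatment effects that belong to a known finite class of *two-tower* models, in which arbitrary offer and customer encoders feed a nonlinear head. For ReLU heads with any fixed number of units (at least four), we find the minimax targeting regret for every choice of pools, up to logarithmic factors. Pooled least squares attains it.

Regret can vanish even when the archive and the deployment population are mutually singular. For infinitely many Gaussian attributes with offer–customer correlation $\rho$, the exponent in the number of customers is $\min\{1/2,(1-\rho)/(1+\rho)\}$. In that design, the head can have logarithmically many units and no more, and bounding its weight norms instead gives only a logarithmic rate. Under a condition on offer–customer rectangles, every fixed head built from arithmetic, maxima, exponentials and logarithms achieves a polynomial rate. This condition is necessary already for four ReLU units.

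**Keywords:** Heterogeneous Treatment Effect, Overlap, Extrapolation, Representation Learning, Minimax Regret

## 1 Introduction

An archive of past experiments is most valuable when it answers questions that none of its experiments asked. Huang, Ascarza, and Israeli (2025) pursue this idea with 362 promotion experiments. They estimate the *conditional incrementality function* (CIF), the treatment effect as a function of offer features and customer covariates. Their network encodes offers and customers separately and combines the two representations in a small ReLU network, which we call the head. It targets held-out offers better than a fully connected network of similar size.

Each of their experiments was restricted to an eligible pool, such as past buyers of a brand. The authors suggest that pooling experiments lets predictions reach beyond these pools. Holdout data cannot settle this, because a customer who was ineligible for an offer has no experimental outcome for it. Their theory does not settle it either. Its consistency claim requires coverage of the joint space of offers and customers, and its bound under attribute shift contains the total variation distance between past and new data. When pools are matched to offers on many attributes, that distance approaches one.

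This paper shows that a two-tower network can extrapolate even when the distance equals one, and determines how well. We consider $K$ independent experiments with $N$ conditionally independent customers each. The CIF belongs to a known class of at most $2^H$ bounded two-tower models, and we write $n=KN/H$. A new offer is drawn from the distribution of past offers and is targeted over the whole customer population.

Our contributions are as follows. First, we characterize the minimax regret for ReLU heads under every design. Pair disjoint groups of offers with disjoint segments of customers, and call the resulting set a *matching*. Up to logarithmic factors, the regret is $H/K$ plus the largest effect that can be placed on a matching without the archive detecting it (Theorem 2). Thus a head of any fixed size extrapolates at the same rate as a head with four units and scalar inputs.

Second, we give conditions under which this quantity is small regardless of the number of attributes (Proposition 1). For a Gaussian design with no overlap, the regret is $H/K+n^{-\min\{1/2,(1-\rho)/(1+\rho)\}}$ up to logarithms. Narrow pools therefore leave the exponent intact when $\rho\le 1/3$. Extrapolation in this design breaks down once the head has order $\log n$ units (Theorem 3).

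Third, we treat other nonlinear heads, including sigmoid networks and attention. Each fixed architecture achieves a polynomial rate under a condition that we call rectangle overlap. In the Gaussian design, the rate deteriorates with the representation dimension if the head is only assumed Lipschitz. It becomes logarithmic if only the head's weight norms are bounded (Theorem 4).

Managerially, the results distinguish two kinds of model capacity. Capacity in the encoders costs only sample size, through $H$. Capacity in the units that see both the offer and the customer can destroy extrapolation. These are worst-case statements under a correctly specified model, and we make no empirical claim.

Section 2 reviews related work. Section 3 presents the model and identification. Section 4 gives the guarantees for ReLU heads, and Section 5 covers other architectures. Section 6 concludes. All proofs are in the Web Appendix.

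## 2 Related Literature

First, we contribute to research on limited overlap. A standard remedy is to restrict attention to the covered population (Crump et al. 2009). D'Amour et al. (2021) show that overlap becomes very restrictive as covariates accumulate, and Kramer et al. (2026) study near-violations with high-dimensional treatments. We keep the full population and identify the weaker condition that two-tower models require.

Second, our work relates to extrapolation across unseen combinations of inputs. Existing guarantees cover additive models (Dong and Ma 2023), bilinear models whose training data cover suitable product blocks (Simchowitz et al. 2023), and known composition functions (Wiedemer et al. 2023); see also Šola et al. (2026). For low-rank matrices, Heiman et al. (2014) use a spectral gap, and Chatterjee (2020) characterizes the dense observation patterns that permit stable recovery asymptotically. We allow an unknown nonlinear head, for which the matrix of treatment effects can have unbounded rank. Our bounds are finite-sample and apply to singular designs. Relating source error to target error through a modulus is standard in transfer learning (e.g., Hanneke and Kpotufe 2019); the task here is to evaluate that modulus.

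Third, we draw on probability and combinatorics. Rectangle overlap is a form of reverse hypercontractivity (Borell 1982, Mossel et al. 2006), which Mossel et al. (2013) established for general product spaces. The passage from rectangles to matchings and the extremal Gaussian example are adapted from distance-sensitive hashing (Aumüller et al. 2018), where the ratio $(1+\rho)/(1-\rho)$ already appears. Our decomposition of a ReLU network uses median splitting, in the spirit of work on semilinear graphs (Basit et al. 2021). Some lower bounds use the Gap-Hamming function (see Chakrabarti and Regev 2012). Theorem 4(a) rests on the regularity lemma of Chernikov and Starchenko (2018). The new step is to show that matchings govern the out-of-pool error of every ReLU head, and to derive the minimax theory that follows.

## 3 Model

### 3.1 Problem Setup

Offers have features $z\in\mathcal Z$ and customers have covariates $x\in\mathcal X$, both standard Borel spaces. The CIF is
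$$\tau(z,x)=\mathbb E[Y(z)-Y(0)\mid X=x]\in[-1,1].$$
Offers follow an atomless distribution $P$, and offer $z$ is tested on a pool with covariate distribution $Q_z$. The *design* is $D(dz,dx)=P(dz)Q_z(dx)$. Its customer marginal $Q$ combines all pools. We set
$$T=P\otimes Q,$$
the distribution that arises when a new offer is considered for every customer.

**Assumption 1 (Archive)** *The $K$ experiments are independent, with $Z_k\sim P$. Given $Z_k$, the pairs $(X_{k,i},\tilde\tau_{k,i})$, $i\le N$, are independent and identically distributed, with $X_{k,i}\sim Q_{Z_k}$. The scores satisfy $|\tilde\tau_{k,i}|\le b$ for a fixed $b\ge2$, and $\mathbb E[\tilde\tau_{k,i}\mid Z_k,X_{k,i}]=\tau(Z_k,X_{k,i})$.*

Doubly robust scores (Kennedy 2023) with known propensities have this conditional mean under the identification assumptions of Huang et al. (2025). Unobserved design features may make scores dependent within an experiment. In that case, all of our upper bounds hold with $N$ replaced by $1$ (Web Appendix B).

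Given a known cost $\kappa(z)$, the regret of a targeting rule $\pi:\mathcal Z\times\mathcal X\to\{0,1\}$ is
$$\operatorname{Reg}(\pi)=\mathbb E_T\big[(\tau-\kappa)_+-\pi\cdot(\tau-\kappa)\big].$$

### 3.2 Two-Tower Models and the Pooled Estimator

A *two-tower model* is a function
$$f(z,x)=F(\Phi(z),\Psi(x))\in[-1,1].$$
The encoders $\Phi$ and $\Psi$ are arbitrary measurable maps into finite-dimensional spaces, and $F$ is the head.

We write $\mathrm{ReLU}_w$ for the feedforward heads with at most $w$ ReLU units and an affine output. Their weights, biases, depth and input dimension are unrestricted, and skip connections are allowed. A fully connected network is the special case with identity encoders, in which every unit counts toward $w$.

**Assumption 2 (Model Class)** *The CIF belongs to a known class $\mathcal F$ of at most $2^H$ two-tower models, where $1\le H\le K$ is an integer and $n=KN/H\ge3$.*

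For example, $H$ can be the number of bits that store all network weights. The *pooled rule* computes
$$\widehat\tau\in\arg\min_{f\in\mathcal F}\sum_{k,i}\big(f(Z_k,X_{k,i})-\tilde\tau_{k,i}\big)^2$$
and targets when $\widehat\tau>\kappa$. It uses no knowledge of $D$.

For a family $\mathfrak H$ of heads, define the minimax regret
$$R^*(\mathfrak H)=\sup_{\mathcal F,\kappa}\ \inf_{\widehat\pi}\ \sup\ \mathbb E\operatorname{Reg}(\widehat\pi).$$
The first supremum is over costs and over classes of at most $2^H$ models with heads in $\mathfrak H$. The last is over distributions satisfying Assumptions 1 and 2 with design $D$. The rule $\widehat\pi$ may depend on $D$. Every upper bound below is achieved by the pooled rule.

### 3.3 Identification

A *rectangle* is a set $A\times B$, where $A$ is a measurable group of offers and $B$ is a measurable segment of customers.

**Theorem 1 (Identification)** *The following are equivalent.*

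*(a) Any two two-tower models with continuous heads that agree $D$-almost everywhere also agree $T$-almost everywhere.*

*(b) Every rectangle with positive probability under $T$ has positive probability under $D$.*

The proof is in Web Appendix A. Ordinary overlap imposes condition (b) on all sets. Restricting it to rectangles makes a large difference, as the following example shows.

**The Gaussian Design.** Let $(Z_j,X_j)$, $j=1,2,\dots$, be independent pairs of standard normal attributes with correlation $\rho\in(0,1)$. The average of $Z_jX_j$ converges to $\rho$ under $D$ and to $0$ under $T$. Almost every offer is therefore tested on a pool that excludes almost every customer. Nevertheless, Proposition 1 shows that condition (b) holds.

## 4 Theoretical Guarantees

### 4.1 Minimax Regret for ReLU Heads

A *matching* is a finite union $M=\bigcup_iA_i\times B_i$ in which the $A_i$ are disjoint and the $B_i$ are disjoint. Define
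$$\Omega(t)=\sup\big\{y\,T(M):\ M\text{ a matching},\ 0<y\le1,\ y^2D(M)\le t\big\}.$$
An effect of size $y$ on $M$ is worth $yT(M)$ at deployment, while the archive's information about it is proportional to $y^2D(M)$. Taking $M=\mathcal Z\times\mathcal X$ shows that $\Omega(t)\ge\sqrt t$ for $t\le1$.

**Theorem 2 (Minimax Regret for Every Design)** *Under Assumptions 1 and 2, for every design, every $w\ge4$ and every $s\in(0,1]$,*
$$c\left[\frac HK+\Omega(1/n)\right]\ \le\ R^*(\mathrm{ReLU}_w)\ \le\ C\left[\frac HK+\Big(\frac4s\Big)^{2w+3}\Omega(1/n)^{1-s}\right],$$
*where $c>0$ is absolute and $C$ depends only on $b$. In particular,*
$$R^*(\mathrm{ReLU}_w)\le C\left[\frac HK+(4\log n)^{2w+3}\,\Omega(1/n)\right].$$

The proof is in Web Appendix C. Once the earlier units of a ReLU head are known to be on or off, the next unit compares a number computed from the offer with a number computed from the customer. Such a comparison splits into matchings of geometrically decreasing size. A large error under $T$ must then occupy a large matching, which the archive sees to the extent measured by $\Omega$.

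The pools affect only the second term of the bound. Narrow pools may require more customers, but they do not enlarge the term $H/K$, which only additional experiments can reduce.

### 4.2 Designs That Support Extrapolation

**Assumption 3 (Rectangle Overlap)** *There are $C_0\ge1$ and $\theta\in(0,1]$ such that $T(A\times B)\le C_0\,D(A\times B)^\theta$ for all rectangles.*

This assumption is preserved when offers and customers are transformed separately. It is therefore enough that it holds for latent attributes underlying the recorded features.

**Proposition 1 (Sufficient Conditions)**

*(a) Assumption 3 holds with $C_0=1$ and $\theta=1-\rho$ for the Gaussian design. The same is true of any jointly Gaussian vectors $(Z,X)$ whose canonical correlations are at most $\rho<1$.*

*(b) Suppose the attribute pairs $(Z_j,X_j)$, $j\le p$, are independent. Suppose their laws $D_j$ and marginals $P_j,Q_j$ satisfy $D_j\ge\eta\,P_j\otimes Q_j$, with $0<\eta\le1/2$. Then Assumption 3 holds with $C_0=1$ and $\theta=\eta$.*

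*(c) Suppose a metric $d$ on offers satisfies, for all measurable $A,A'$ and all $z,z'$,*
$$P(A)P(A')\le e^{-d(A,A')^2},\qquad \int\Big(\frac{dQ_{z'}}{dQ_z}\Big)^2dQ_z\le e^{L\,d(z,z')^2}.$$
*Then Assumption 3 holds with $C_0=4$ and $\theta=1/(2+L)$.*

*(d) For every design, $\Omega(t)\le\sqrt t+\rho_{\max}$, where $\rho_{\max}$ is the maximal correlation between $Z$ and $X$.*

The proof is in Web Appendix D. None of these constants depends on the number of attributes. In (b), by contrast, the ordinary overlap constant can be as small as $\eta^p$. Part (c) needs no independence. It asks that offers be concentrated and that similar offers have similar pools. Its first condition holds for standard Gaussian offers with $d(z,z')=\|z-z'\|/2$ (Maurey 1991).

Part (d) also covers hard rules that violate Assumption 3. Suppose each offer promotes one of $J$ equally likely brands and is tested only on that brand's past buyers. If customers have bought each brand independently with probability $q$, then $\rho_{\max}\le(qJ)^{-1/2}$.

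### 4.3 Sharp Rates Without Overlap

**Theorem 3 (Exponent and Head Size)** *Suppose Assumptions 1 and 2 hold.*

*(a) Assumption 3 implies $\Omega(t)\le C_0t^\beta$, where $\beta=\min\{1/2,\ \theta/(2-\theta)\}$.*

*(b) In the Gaussian design, let $\beta=\min\{1/2,\ (1-\rho)/(1+\rho)\}$. For every $w\ge4$,*
$$c\left[\frac HK+\frac{n^{-\beta}}{\log n}\right]\le R^*(\mathrm{ReLU}_w)\le C\left[\frac HK+(4\log n)^{2w+3}n^{-\beta}\right].$$

*(c) In the Gaussian design, $R^*(\mathrm{ReLU}_w)\le C[H/K+n^{-\beta/4}]$ if $w\le c\log n$, and $R^*(\mathrm{ReLU}_w)\ge1/32$ if $w\ge C\log n$.*

*The positive constants in (b) and (c) depend only on $\rho$ and $b$.*

The proof is in Web Appendix D. The lower bounds use finitely many attributes, so they also hold in every sufficiently large finite dimension.

Part (b) exhibits a transition at $\rho=1/3$. Below it, an archive with no overlap has the same exponent as one with unrestricted pools. Part (c) shows that exponential dependence on the size of the head cannot be avoided. It also gives a precise advantage of separate encoders: their units do not count toward the logarithmic limit.

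## 5 Generalizability to Other Architectures

We consider three further families of heads.

**Elementary Heads.** Fix the representation dimensions and a finite computation graph built from arithmetic, maxima, square roots, exponentials and logarithms. Let its weights range over all real values. This covers sigmoid and softplus networks, dot products, normalization layers and softmax attention.

**Lipschitz Heads.** Both encoders take values in $[0,1]^r$, and the head is any function that is 1-Lipschitz in the maximum norm.

**Norm-Bounded Heads.** The encoders take values in Euclidean unit balls of any dimension. The head is $F(u,v)=F_0(W_1u+W_2v)$, where $\|W_1\|_F,\|W_2\|_F\le1$ and $F_0$ is 1-Lipschitz in the Euclidean norm. This includes layered ReLU networks of any width whose weight matrices have Frobenius norm at most one. Huang et al. (2025) control complexity through norm bounds of this kind.

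**Theorem 4 (Other Heads)** *Under Assumptions 1 to 3, the following hold, with constants that do not depend on $H$, $K$ or $N$.*

*(a) For each elementary architecture, $R^*\le C[H/K+n^{-\alpha\theta}]$, where $\alpha>0$ depends only on the architecture.*

*(b) For Lipschitz heads, $R^*\le C[H/K+n^{-\theta/(4r+3)}]$. In the Gaussian design, $R^*\ge c[H/K+n^{-C'/r}]$, where $C'$ depends only on $\rho$.*

*(c) For norm-bounded heads, $R^*\le C[H/K+(\log n)^{-1/2}]$. In the Gaussian design, this bound is sharp up to a constant factor.*

*Conversely, suppose that for some design and some $\gamma>0$ we have $R^*(\mathrm{ReLU}_4)=O(K^{-\gamma})$ when $H=N=1$. Then that design satisfies Assumption 3.*

The proof is in Web Appendix E. Rectangle overlap is thus exactly the condition under which all elementary architectures extrapolate at polynomial rates. Table 1 summarizes the results. In every row, the mean squared error *inside* the pools is $O(H/K)$, by Lemma App-1. Accuracy on held-out experiments therefore does not certify accuracy outside the pools.

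**Table 1: Minimax Regret in the Gaussian Design**

| Head | Regret beyond the term $H/K$ |
|---|---|
| ReLU, fixed $w\ge4$ | $n^{-\min\{1/2,(1-\rho)/(1+\rho)\}}$, up to logarithms |
| Fixed elementary architecture | at most $n^{-\alpha(1-\rho)}$ |
| Lipschitz, $r$-dimensional representations | $n^{-\Theta(1/r)}$ |
| Norm-bounded, any width | $(\log n)^{-1/2}$ |
| ReLU, $w\ge C\log n$ | does not vanish |

## 6 Conclusion and Future Directions

When treatment effects have a two-tower structure with a small ReLU head, an archive need not contain every combination of offer and customer. Its value for targeting is determined, up to logarithmic factors, by how well it covers matchings.

The analysis has limitations. First, the two-tower structure is a substantive assumption, and it cannot be checked on combinations that were never tested. Second, we assume that the least-squares problem is solved globally. Third, for heads with dozens of units, the bounds describe rates and are not numerically informative. Theorem 3(c) shows that improving this substantially requires further assumptions.

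The exponent in Theorem 4(a) is not sharp, and the one in Theorem 4(b) is determined only up to a factor depending on $\rho$. A natural question is whether every fixed elementary head attains at least the ReLU exponent in the Gaussian design.

# Web Appendix

## Web Appendix A Proof for Theorem 1

Assume (b), and let $f,f'$ agree $D$-almost everywhere. Concatenating their encoders gives $f-f'=F(\Phi(z),\Psi(x))$ with $F$ continuous. The open set $\{F\ne0\}$ is a countable union of products of open sets, so $\{f\neq f'\}$ is a countable union of rectangles. Each is $D$-null and hence $T$-null. This proves (a).

If (b) fails for $A\times B$, then the models $0$ and $1_A(z)1_B(x)$ violate (a). ■

## Web Appendix B Two Statistical Lemmas

For a family of heads, define
$$\Lambda(t)=\sup\Big\{\mathbb E_T\big[|f-f'|\,1_G(Z)\big]:\ \mathbb E_D\big[(f-f')^2\,1_G(Z)\big]\le t\Big\},$$
where $f,f'$ range over models in the family and $G$ over measurable sets of offers. Because $P$ is atomless, $G$ can be split into $m$ parts with equal shares of the $D$-error. Hence $\Lambda(mt)\le m\Lambda(t)$ for all integers $m\ge1$.

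The first lemma allows an approximation error $a$, so it also covers infinite classes through finite uniform covers. Under Assumption 2, $a=0$.

**Lemma App-1 (Upper Bound)** *Suppose Assumption 1 holds, $|\mathcal F|\le2^H$, and some $f^*\in\mathcal F$ satisfies $\sup|f^*-\tau|\le a$. Then the pooled rule has expected regret at most*
$$a+C\big[H/K+\Lambda(1/n+a^2)\big],$$
*and $\mathbb E\,\mathbb E_D(\widehat\tau-f^*)^2\le C[H/K+a^2]$. The constant $C$ depends only on $b$.*

**Proof.** Fix $f\in\mathcal F$. Put $\delta=f-f^*$, $\xi=\tilde\tau-\tau$ and $\ell_f(z)=\int\delta(z,x)^2Q_z(dx)$. The excess loss of one observation is
$$\mathcal L=(\tilde\tau-f)^2-(\tilde\tau-f^*)^2=\delta^2-2\delta\xi-2\delta(\tau-f^*)\ge\tfrac34\delta^2-2\delta\xi-4a^2 .$$
For $0<\lambda\le1/(8b^2)$, Hoeffding's lemma gives
$$\mathbb E[e^{-\lambda\mathcal L}\mid Z,X]\le e^{4\lambda a^2-\lambda\delta^2/2}.$$
We now use $e^{-v}\le1-\frac12\min\{1,v\}$, for $v\ge0$, twice. Since $\lambda\delta^2/2\le1$, averaging over $X$ gives
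$$\mathbb E[e^{-\lambda\mathcal L}\mid Z]\le e^{4\lambda a^2-\lambda\ell_f(Z)/4}.$$
Let $m_f=\mathbb E\min\{1,\lambda N\ell_f(Z)/4\}$. Multiplying over customers, averaging over offers and applying Markov's inequality gives
$$\mathbb P\Big(\sum_{k,i}\mathcal L_{k,i}\le0\Big)\le\exp\big(4\lambda a^2KN-Km_f/2\big).$$

Fix $u\ge0$, set $h=H+u$, and choose $1/\lambda=8b^2+4a^2KN/h$. The last probability is at most $e^{-h}$ whenever $m_f>4h/K$. The minimizer $\widehat\tau$ has nonpositive total excess loss. By a union bound, $m_{\widehat\tau}\le4h/K$ with probability at least $1-e^{-u}$.

On this event, the set $G=\{z:\lambda N\ell_{\widehat\tau}(z)/4\le1\}$ satisfies
$$P(G^c)\le\frac{4h}K,\qquad \mathbb E_D\big[(\widehat\tau-f^*)^21_G\big]\le\frac{16h}{\lambda KN}=\frac{128b^2h}{KN}+64a^2 .$$
The pooled rule errs only where $|\tau-\kappa|\le|\widehat\tau-\tau|$. Since $h\le(1+u)H$, its regret is at most
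$$\mathbb E_T|\widehat\tau-\tau|\le a+C(1+u)\big[H/K+\Lambda(1/n+a^2)\big].$$
Likewise, $\mathbb E_D(\widehat\tau-f^*)^2\le C(1+u)[H/K+a^2]$. Integrating over $u$ proves the lemma. ■

If observations within an experiment are dependent but have the stated conditional laws, Jensen's inequality gives
$$\mathbb E\big[e^{-\lambda N^{-1}\sum_i\mathcal L_{k,i}}\mid Z_k\big]\le e^{4\lambda a^2-\lambda\ell_f(Z_k)/4}.$$
The proof then applies with $N=1$.

**Lemma App-2 (Lower Bound)** *Let $g:\mathcal Z\times\mathcal X\to[0,1]$. Suppose $\sigma(z)g(z,x)$ is a model in the family for every measurable $\sigma:\mathcal Z\to\{-1,1\}$. Suppose also that either*

*(i) $\mathbb E_Dg^2\le1/n$, or*

*(ii) $g$ vanishes outside $A\times\mathcal X$, where $P(A)\le H/(2K)$.*

*Then $R^*\ge\mathbb E_Tg/16$.*

**Proof.** We use Assouad's method. Let $\ell(z)=\int g^2dQ_z$. In both cases, the atomless measure $\min\{1,N\ell/2\}\,dP$ has mass at most $H/(2K)$. Split $\mathcal Z$ into $H$ parts, each of mass at most $1/(2K)$ under this measure. Let $\mathcal F$ consist of the models $\sigma g$ with $\sigma$ constant on each part.

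Set $\kappa=0$ and treat each customer with probability $1/2$. Let the untreated outcome be $0$, and let the treated outcome be $\pm1$ with mean $\tau$. Twice the observed outcome is then a score satisfying Assumption 1.

Compare two models whose signs differ on one part. For an offer in that part, the Hellinger affinity of one customer's data, given her covariates, is
$$\tfrac12+\tfrac12\sqrt{1-g^2}\ge1-g^2/2 .$$
Since $(1-\ell/2)^N\ge1-\min\{1,N\ell/2\}$, one experiment has affinity at least $1-1/(2K)$. The whole archive has affinity at least $1/2$. By Le Cam's inequality, the two error probabilities of any test sum to at least $1/8$.

Draw the signs uniformly. At each $(z,x)$, any rule then disagrees with the sign $\sigma(z)$ with probability at least $1/16$, and disagreement costs $g(z,x)$. Integrating under $T$ proves the claim. ■

## Web Appendix C Proof for Theorem 2

**Lemma App-3 (Splitting a Comparison)** *Let $M$ be a matching, and let $\varphi:\mathcal Z\to\mathbb R$ and $\psi:\mathcal X\to\mathbb R$ be measurable. Up to a $T$-null set, $M$ is a disjoint union of matchings $M_{l,e}\subseteq M$, for $l\ge0$ and $e\in\{0,1\}$, such that*
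$$1\{\varphi(z)>\psi(x)\}=e\ \text{ everywhere on }M_{l,e},\qquad T(M_{l,e})\le2^{-l}\,T(M).$$

**Proof.** Discard $T$-null blocks. For each remaining block $A\times B$, let $v$ be a median of $\varphi$ under $P(\cdot\mid A)$. Set $B'=B\cap\{\psi<v\}$ and $B''=B\setminus B'$.

The comparison is true on $(A\cap\{\varphi\ge v\})\times B'$ and false on $(A\cap\{\varphi\le v\})\times B''$. Taking unions over blocks defines $M_{0,1}$ and $M_{0,0}$. The rest of the block is
$$\big[(A\cap\{\varphi<v\})\times B'\big]\ \cup\ \big[(A\cap\{\varphi>v\})\times B''\big].$$
These two rectangles share no offers and no customers. Their total mass is at most $\frac12T(A\times B)$. The unresolved part of $M$ is therefore a matching of mass at most $T(M)/2$. Repeating the construction on it defines $M_{1,e}$, $M_{2,e}$, and so on. ■

**Upper Bound.** Let $f,f'$ have heads in $\mathrm{ReLU}_w$. Let $\Delta=(f-f')1_G$ satisfy $\mathbb E_D\Delta^2\le t$, and fix $y\in(0,1)$.

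Start from the matching $G\times\mathcal X$ and process the $2w$ units of the two heads in feedforward order. On each current matching, every earlier unit is constantly on or constantly off. The input of the next unit is then a fixed affine function of the representations, so it has the form $\varphi(z)-\psi(x)$. Apply Lemma App-3 to it.

After the last unit, $f-f'$ has the same form on each matching. Apply the lemma twice more, to the comparisons $\Delta>2y$ and $-\Delta>2y$. With $k=2w+2$, this partitions $G\times\mathcal X$, up to a $T$-null set, into matchings $M$ indexed by $(l_1,e_1,\dots,l_k,e_k)$. They satisfy
$$T(M)\le2^{-(l_1+\dots+l_k)},$$
and each lies entirely inside or entirely outside $\{|\Delta|>2y\}$.

A matching inside this set has $y^2D(M)\le t$, so $T(M)\le\Omega(t)/y$. Combining the two bounds gives
$$T(M)\le\big(\Omega(t)/y\big)^{1-s}\,2^{-s(l_1+\dots+l_k)}.$$
Summing over indices and using $1-2^{-s}\ge s/2$ yields
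$$T(|\Delta|>2y)\le(4/s)^k\big(\Omega(t)/y\big)^{1-s}.$$
Since $\mathbb E_T|\Delta|=2\int_0^1T(|\Delta|>2y)\,dy$ and $\int_0^1y^{s-1}dy=1/s$,
$$\Lambda(t)\le(4/s)^{2w+3}\,\Omega(t)^{1-s}.$$
Lemma App-1 now gives the upper bound, for every $w\ge0$. For the second display of the theorem, take $s=1/\log n$. Then $\Omega(1/n)^{-s}\le n^{s/2}=\sqrt e$.

**Lower Bound.** Consider the four-unit head $F(u,v)=\zeta(u-v)$, where
$$\zeta(t)=-(t+2)_++2(t+1)_+-2(t-1)_++(t-2)_+ .$$
We have $\zeta(t)=t$ for $|t|\le1$ and $\zeta(t)=0$ for $|t|\ge2$.

Take a matching $M=\bigcup_{i\ge1}A_i\times B_i$, a size $y\in(0,1]$ and signs $\sigma(z)$. Let $\Phi=4i+\sigma y$ on $A_i$ and $\Psi=4i$ on $B_i$, with both encoders zero elsewhere. Then $F(\Phi,\Psi)=\sigma y1_M$.

Lemma App-2(i) gives $R^*\ge\Omega(1/n)/16$. Lemma App-2(ii), with $y=1$, $M=A\times\mathcal X$ and $P(A)=H/(2K)$, gives $R^*\ge H/(32K)$. ■

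## Web Appendix D Proofs for Proposition 1 and Theorem 3

We use the following form of reverse hypercontractivity (Borell 1982; see Mossel et al. 2006). Let $(U,V)$ consist of finitely many independent pairs with correlation $\rho\in[0,1)$. The coordinates are either all standard normal or all uniform signs. Then
$$\mathbb P(U\in A)\,\mathbb P(V\in B)\le\mathbb P(U\in A,V\in B)^{1-\rho}.\tag{App-1}$$

### Web Appendix D.1 Proof for Proposition 1

**(a)** Approximating $A$ and $B$ by sets that depend on finitely many coordinates extends (App-1) to the Gaussian design.

For general Gaussian vectors, pass to canonical coordinates. A pair with correlation $\rho_j\le\rho$ can be written as
$$Z_j=U,\qquad X_j=(\rho_j/\rho)V+\sqrt{1-\rho_j^2/\rho^2}\;V',$$
where $(U,V)$ and $(U',V')$ are independent $\rho$-correlated pairs. Unpaired coordinates correspond to $\rho_j=0$, and the case $\rho=0$ is trivial. Thus $Z$ and $X$ are separate functions of vectors to which (App-1) applies.

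**(b)** The measure $\Gamma_j=(D_j-\eta P_j\otimes Q_j)/(1-\eta)$ is a probability distribution with marginals $P_j,Q_j$. Independently for each $j$, draw two independent pairs $(Z_j^+,X_j^+)$ and $(Z_j^-,X_j^-)$ from $\Gamma_j$. For sign vectors $u,v$, write $Z^u=(Z_j^{u_j})_j$ and $X^v=(X_j^{v_j})_j$. Their $j$th pair has law $\Gamma_j$ if $u_j=v_j$, and law $P_j\otimes Q_j$ otherwise.

Let $U$ be uniform, and obtain $V$ by flipping each sign independently with probability $\eta$. Then $(Z^U,X^V)\sim D$ and $(Z^U,X^{-U})\sim T$.

Let $\mathbb P'$ denote probability given all the drawn pairs. By Cauchy–Schwarz and (App-1) with correlation $1-2\eta$,
$$\mathbb P'(Z^U\in A,X^{-U}\in B)\le\sqrt{\mathbb P'(Z^U\in A)\,\mathbb P'(X^V\in B)}\le\mathbb P'(Z^U\in A,X^V\in B)^\eta .$$
Taking expectations and applying Jensen's inequality proves the claim.

**(c)** Let $u=P(A)>0$, $v=Q(B)>0$ and $\delta=D(A\times B)$. Define
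$$A_0=\{z:Q_z(B)\ge v/2\},\qquad A_1=\{z\in A:Q_z(B)\le2\delta/u\}.$$
Then $P(A_0)\ge v/2$ and $P(A_1)\ge u/2$, so $d(A_0,A_1)^2\le\log(4/(uv))$.

Cauchy–Schwarz gives $Q_{z'}(B)^2\le Q_z(B)\,e^{Ld(z,z')^2}$. Taking the infimum over $z'\in A_0$ and $z\in A_1$ yields
$$\frac{v^2}4\le\frac{2\delta}u\Big(\frac4{uv}\Big)^L .$$
Hence $\delta\ge(uv/4)^{2+L}$.

**(d)** By Cauchy–Schwarz, every matching satisfies
$$\sum_i\sqrt{P(A_i)Q(B_i)}\le1.\tag{App-2}$$
Each block has $T(A_i\times B_i)-D(A_i\times B_i)\le\rho_{\max}\sqrt{P(A_i)Q(B_i)}$. Hence $yT(M)\le y\sqrt{D(M)}+\rho_{\max}$, which proves the claim.

In the brand example, $\rho_{\max}^2$ is the second eigenvalue of the chain that moves from a brand to one of its buyers and then to a uniformly chosen brand in her basket. By symmetry, this eigenvalue is at most the return probability, which equals $\mathbb E[(1+\mathrm{Bin}(J-1,q))^{-1}]\le1/(qJ)$. ■

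### Web Appendix D.2 Proof for Theorem 3

**(a)** Let $m_i=P(A_i)Q(B_i)$ and $\vartheta=\theta/(2-\theta)$, so that $(1-\vartheta)/2+\vartheta/\theta=1$. Hölder's inequality, (App-2) and Assumption 3 give
$$T(M)\le\Big(\sum_im_i^{1/2}\Big)^{1-\vartheta}\Big(\sum_im_i^{1/\theta}\Big)^{\vartheta}\le C_0D(M)^\vartheta\le C_0D(M)^\beta .$$
If $y^2D(M)\le t$, then $yT(M)\le C_0y^{1-2\beta}t^\beta\le C_0t^\beta$.

**(b)** Set $\theta=1-\rho$. The upper bound follows from (a), Proposition 1(a) and Theorem 2.

For the lower bound, take an integer $m\ge1$, set $q=1/(2m)$, and choose $v\ge0$ with $\mathbb P(Z_1\ge v)=q$. The standard Gaussian tail bounds $ce^{-v^2/2}/(1+v)\le q\le e^{-v^2/2}$ imply $e^{-v^2}\le Cq^2\log(1/q)$.

Let $A_i$ be the event that $i$ is the only index $j\le m$ with $Z_j\ge v$. Let $B_i$ be the event that $i$ is the only index $j\le m$ with $X_j\le-v$. Each has probability at least $q/2$. The matching $M=\bigcup_iA_i\times B_i$ satisfies
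$$T(M)\ge q/8,\qquad D(M)\le m\,\mathbb P(Z_1-X_1\ge2v)\le m\,e^{-v^2/\theta}.$$
Thus $D(M)^\theta\le Cq^{2-\theta}\log(1/q)$.

Choose $m$ so that $q$ is within a factor of two of $c'n^{-\theta/(2-\theta)}/\log n$. Since $2-\theta\ge1$, a small enough $c'$ ensures $D(M)\le1/n$. Hence $\Omega(1/n)\ge cn^{-\theta/(2-\theta)}/\log n$. Together with $\Omega(1/n)\ge n^{-1/2}$ and Theorem 2, this proves (b).

**(c)** For the upper bound, take $s=1/2$ in Theorem 2. Then $8^{2w}\le n^{\beta/4}$ whenever $w\le c\log n$ with $c$ small enough.

For the lower bound, let $S$ count the indices $j\le p$ at which $Z_j$ and $X_j$ have different signs. Under $T$, $S$ is $\mathrm{Bin}(p,1/2)$. Under $D$, it is $\mathrm{Bin}(p,\nu_0)$, where $\nu_0=\arccos(\rho)/\pi<1/2$. Put $\nu=(\nu_0+1/2)/2$ and $p=\lceil\log n/(2(\nu-\nu_0)^2)\rceil$. By Hoeffding's inequality and symmetry,
$$D(S>\nu p)\le1/n,\qquad T(S\ge p/2)\ge1/2.\tag{App-3}$$

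Let the encoders output the sign bits, and let the offer encoder also output $e=(1+\sigma)/2$. The head computes $S$ with $2p$ units. It computes
$$g=1\{S>\nu p\}=(S-\lfloor\nu p\rfloor)_+-(S-\lfloor\nu p\rfloor-1)_+$$
with two more units, and $\sigma g=2(g+e-1)_+-g$ with one more. Lemma App-2(i) and (App-3) give $R^*\ge1/32$ for $w\ge2p+3$. ■

## Web Appendix E Proof for Theorem 4

### Web Appendix E.1 Upper Bounds

Fix models $f,f'$ and $\gamma\in(0,1]$. Suppose that $\{|f-f'|>2\gamma\}$ is covered, apart from $T$-mass $\gamma$, by $m$ rectangles on which $|f-f'|>\gamma$. If $\mathbb E_D[(f-f')^21_G]\le t$, each rectangle has $D$-mass at most $t/\gamma^2$ after intersection with $G\times\mathcal X$. Assumption 3 then gives
$$\mathbb E_T\big[|f-f'|1_G\big]\le4\gamma+2C_0\,m\,t^\theta\gamma^{-2}.\tag{App-4}$$
We apply this with $t=1/n$ and then use Lemma App-1. If a value of $\gamma$ chosen below exceeds $1/2$, the trivial bound $\Lambda\le2$ suffices.

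**(a)** We use the regularity lemma of Chernikov and Starchenko (2018). It applies to the real field with exponentiation, $\mathbb R_{\exp}$, which is o-minimal (Wilkie 1996) and hence distal. In this setting it states:

*Let $E\subseteq\mathbb R^k\times\mathbb R^l$ be definable in $\mathbb R_{\exp}$. There is a constant $c_E$ with the following property. For all Borel probability measures on the two factors and all $\gamma\in(0,1/2]$, each factor has a Borel partition into at most $\gamma^{-c_E}$ cells such that the products of cells meeting both $E$ and its complement have total product measure at most $\gamma$.*

Write $F_\omega$ for the head with weights $\omega$. The set
$$E=\big\{\big((u,u',\omega,\omega',y),(v,v')\big):\ |F_\omega(u,v)-F_{\omega'}(u',v')|>y\big\}$$
is definable and depends only on the architecture. Apply the lemma to the laws of the representations, with point masses on the two weight vectors and on $y=\gamma$. Pulling the cells back through the encoders gives (App-4) with $m\le\gamma^{-2c_E}$. Choosing $\gamma=t^{\theta/(2c_E+3)}$ proves (a) with $\alpha=1/(2c_E+3)$.

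**(b)** On each side, the concatenated representations lie in $[0,1]^{2r}$. Partition this cube into at most $(3/\gamma)^{2r}$ cells of side at most $\gamma/2$. On each resulting rectangle, $f-f'$ varies by at most $\gamma$. Hence (App-4) holds with $m\le(3/\gamma)^{4r}$. Choose $\gamma=3t^{\theta/(4r+3)}$.

**(c)** The image of a unit ball under a matrix $W$ has Gaussian width at most $\|W\|_F\le1$. By Sudakov's inequality (Wainwright 2019, Theorem 5.30), it can be partitioned into $e^{C/\gamma^2}$ cells of diameter at most $\gamma/4$.

Do this for the four matrices of $f$ and $f'$. On each resulting rectangle, $f-f'$ varies by at most $\gamma$. Hence (App-4) holds with $m\le e^{C_1/\gamma^2}$ for an absolute constant $C_1$. Choosing $\gamma^2=2C_1/(\theta\log n)$ gives $\Lambda(1/n)\le C(\log n)^{-1/2}$.

### Web Appendix E.2 Lower Bounds and the Converse

The Lipschitz and norm-bounded families both contain $\frac12\sigma(z)1_A(z)$. Lemma App-2(ii) therefore gives $R^*\ge H/(64K)$. For the remaining terms, take $S$, $\nu$ and $p=O(\log n)$ as in (App-3).

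**Lipschitz Heads.** Let $2\gamma=2^{-\lceil(p+1)/r\rceil}$. The offer encoder maps $\sigma$ and the $p$ signs injectively into a grid of spacing $2\gamma$ in $[0,1]^r$. The customer encoder does the same with its signs.

On these grid points, $\sigma\gamma1\{S>\nu p\}$ is 1-Lipschitz, so it has a 1-Lipschitz extension to the cube. Lemma App-2(i) and (App-3) give $R^*\ge\gamma/32\ge cn^{-C'/r}$.

**Norm-Bounded Heads.** Let $\epsilon(z),\epsilon'(x)\in\{-1,1\}^p$ be the sign vectors, and set $\gamma=(2p+2)^{-1/2}$. Define
$$\Phi=\Big(\frac\sigma{\sqrt2},\frac{\epsilon}{\sqrt{2p}}\Big),\qquad\Psi=\Big(0,\frac{\epsilon'}{\sqrt{2p}}\Big),\qquad W_1=-W_2=\frac{I_{p+1}}{\sqrt{p+1}}.$$
The vector $v=W_1\Phi+W_2\Psi$ satisfies $v_0=\sigma\gamma$ and $p^{-1/2}\sum_{j\ge1}|v_j|=2\gamma S/p$. The functions
$$\varphi(v)=\Big(p^{-1/2}\sum_{j\ge1}|v_j|-2\gamma\nu\Big)_+,\qquad F_0(v)=\max\{-\varphi(v),\min\{\varphi(v),v_0\}\}$$
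are 1-Lipschitz. The resulting model is $\sigma g$, with $g=\min\{\gamma,\varphi\}$.

This $g$ vanishes unless $S>\nu p$, and it is at least $\gamma(1-2\nu)$ when $S\ge p/2$. Lemma App-2(i) and (App-3) give $R^*\ge\gamma(1-2\nu)/32\ge c(\log n)^{-1/2}$.

**Converse.** By Theorem 2, the hypothesis gives $\Omega(1/K)\le CK^{-\gamma}$ for all $K\ge3$. Since $\Omega(t)\ge\sqrt t$, this forces $\gamma\le1/2$.

A rectangle is a matching. If it has $D$-mass $\delta\in(0,1/3]$, taking $K=\lfloor1/\delta\rfloor$ shows that its $T$-mass is at most $C(2\delta)^\gamma$. If $\delta=0$, letting $K\to\infty$ shows that its $T$-mass is zero. Rectangles with $\delta>1/3$ are covered by enlarging the constant. Hence Assumption 3 holds with $\theta=\gamma$. ■
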